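\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\F}{\mathbb F_p}
\newcommand{\E}{\mathbb E}
\newcommand{\Csf}{C_{\mathrm{sf}}}
\newcommand{\Rsf}{\mathcal C_{\mathrm{sf}}}
\newcommand{\dJ}{\mathsf d_J}
\newcommand{\dK}{\mathsf d_K}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\fin}{\hfill$\Box$}

\begin{document}

\title{Multiple Access Channel with Noncausal States at One Encoder and Strictly Causal States at the Other: The Feedback Gain Is Unbounded and Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-user discrete memoryless multiaccess channel is governed by an i.i.d.\ state that the decoder does not observe. Encoder 1 knows the state noncausally, and both encoders know a common message. Two further resources may be offered: output feedback to Encoder 1, and the past states to Encoder 2. Neither alone increases the common-message capacity, which has a single-letter formula. It has been asserted that feedback to Encoder 1 remains useless when Encoder 2 has the past states. We show that this is false. For every $\epsilon>0$ there is a channel whose capacity is at most $\epsilon$ bit with either resource and at least $1/\epsilon$ bits with both. We then show that no computable formula can replace the single-letter one. For each $\epsilon>0$, it is undecidable whether feedback adds at most $\epsilon$ bit or at least $1/\epsilon$ bits to the capacity of a given channel. Hence no algorithm approximates the capacity with both resources to within any fixed number of bits. The channels have rational transition probabilities and finite alphabets, whose sizes are not bounded in advance. The coding schemes forward the past states without compression, and use the feedback to select which part reaches the decoder. The converse compares two coupled executions of a code through an entropy form of the finite field Kakeya theorem, and reduces the problem to the undecidability of subgroup tests.
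\end{abstract}

\section{Introduction}

Feedback does not increase the capacity of a memoryless channel \cite{Sh56}. This stays true when the channel has an i.i.d.\ state known to the transmitter, either causally \cite{Sh58} or noncausally \cite{GP80}, as Merhav and Weissman showed \cite{MW06}. A state that the transmitter learns strictly causally, that is, after it has acted on the channel, is equally useless to a single user.

With two transmitters, past states can help. Lapidoth and Steinberg \cite{LS10,LS11} and Li, Simeone and Yener \cite{LSY10} enlarged the achievable regions of the multiaccess channel (MAC) by sending the decoder a compressed description of them. Zaidi and Shamai \cite{ZS14} studied the same question with degraded message sets. Exact results are available when one encoder knows all the messages and knows the state noncausally. Somekh-Baruch, Shamai and Verd\'u \cite{SBSV08} found the capacity region when the other encoder has no state information. Zaidi, Piantanida and Shamai \cite{ZPS12} found it when the other encoder has the past states, and proved that these do not increase the common-message capacity. They also stated, without proof, that their region is unchanged by feedback to the noncausally informed encoder \cite[Secs.~I-B and III-A]{ZPS12}.

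Two recent developments bear on that statement. First, Gorle, Ho and Weissman \cite{GHW26} proved that feedback raises the capacity of a binary channel by about $0.04$ bit when its encoder sees the state only one step ahead. The achievable rate is due to Shemuel, Sabag and Permuter \cite{SSP24}. Second, several capacities are now known to be uncomputable. They include those of finite-state channels \cite{EPG18}, Gaussian relay networks \cite{Wy27} and quantum channels \cite{Xi26}. Related results for discrete relay and interference channels, due to Peng and others, are reviewed in \cite[Sec.~1]{Wy27}. In the classical memoryless networks among these, some transmitter does not know some message.

\subsection{Studied Model}

We consider the model of \cite{ZPS12} with feedback to Encoder 1. This encoder knows a common message $W_c$, an individual message $W_1$, the whole state sequence $S^n$ and the past outputs $Y^{i-1}$. Encoder 2 knows $W_c$ and the past states $S^{i-1}$. Our results hold already without $W_1$. There is then one message, known to both transmitters, and one receiver. If either the feedback or the past states are removed, the capacity is given by a Gel'fand-Pinsker type formula $C$. We write $\Csf$ for the capacity when both are present.

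\subsection{Main Contributions}

Theorem~\ref{th:gain} gives, for every $\epsilon>0$, a channel with $C\le\epsilon$ and $\Csf\ge1/\epsilon$. Two resources that are each useless for the common message can therefore be worth arbitrarily much together. This disproves the feedback statement of \cite{ZPS12}. The theorems proved there, which concern the model without feedback, are not affected.

It is natural to ask for the correct formula. Theorem~\ref{th:main} shows that there is no computable one. From a Turing machine we construct a finite channel for which $\Csf-C\le\epsilon$ if the machine runs forever, and $\Csf-C\ge1/\epsilon$ if it halts. Thus no algorithm can tell whether feedback is nearly worthless or extremely valuable for a given channel. The alphabets are part of the input, and we claim nothing about alphabets of a fixed size.

The proofs borrow several ideas. Following a look-ahead transmission with a feedback-dependent one comes from \cite{SSP24}, and aligning a later signal with past interference is familiar from \cite{MAT12}. A channel in which an input selects among state components appears in \cite[Example~1]{LS11}. The source of undecidability is the work of Bowen, Chapman, Lubotzky and Vidick on subgroup tests \cite{BCLV24,BCV25}. Xiao \cite{Xi26} applied these tests to quantum capacity, and also used a graph coloring to certify fixed points. What is new here is the way a code is forced to contain a permutation action. We run the code twice and show that high rate forces an inequality between two Hamming distances. We then recover the action from that inequality by Fourier analysis.

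\subsection{Outline and Notation}

Section~\ref{sec:model} defines the model. Section~\ref{sec:gain} proves that the feedback gain is unbounded, and Section~\ref{sec:unc} that it is uncomputable. Section~\ref{sec:conc} concludes. The lemmas needed for the converse are proved in the Appendix.

Logarithms are to base 2, $h$ is the binary entropy function, and $[m]=\{1,\dots,m\}$. We write $X^i=(X_1,\dots,X_i)$ and $X_i^n=(X_i,\dots,X_n)$. The field with $p$ elements is $\F$. Finally,
\[
\mc T(r)=\{(R_c,R_1):\ R_c\ge0,\ R_1\ge0,\ R_c+R_1\le r\}.
\]

\section{System Model and Definitions}\label{sec:model}

A channel consists of finite alphabets, a state law $Q_S$ and a memoryless transition law $P_{Y|X_1,X_2,S}$. The states are i.i.d. The messages $W=(W_c,W_1)$ are uniform, independent of each other and independent of the states. The channel is \emph{rational} if $Q_S$ and $P_{Y|X_1,X_2,S}$ take rational values.

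\begin{definition}
A code of length $n$ consists of encoding maps
\begin{equation}\label{eq:enc}
X_{1,i}=\phi_{1,i}(W_c,W_1,S^n,Y^{i-1}),\qquad X_{2,i}=\phi_{2,i}(W_c,S^{i-1}),\qquad i\in[n],
\end{equation}
and a decoder that estimates $W$ from $Y^n$. The capacity region $\Rsf$ is the closure of the set of rate pairs $(R_c,R_1)$ attainable with vanishing average error probability. The common-message capacity is $\Csf=\max\{R_c:(R_c,0)\in\Rsf\}$.
\end{definition}

We write $C_{\mathrm s}$ for the common-message capacity when $Y^{i-1}$ is deleted from \eqref{eq:enc}, $C_{\mathrm f}$ when $S^{i-1}$ is deleted from $\phi_{2,i}$, and $C_0$ when both are deleted.

Two observations hold in all four settings. An individual message can be declared common, so the capacity region lies in $\mc T(\cdot)$ of the common-message capacity. Also, if $(0,r)$ is achievable then so is all of $\mc T(r)$, because Encoder 1 knows both messages.

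\section{Unbounded Feedback Gain}\label{sec:gain}

\subsection{Common-message Capacity with One Resource}

Let
\begin{equation}\label{eq:C}
C=\max\ I(V;Y)-I(V;S),
\end{equation}
where $V$ is finite, $S\sim Q_S$, $X_2$ is independent of $S$, and
\begin{equation}\label{eq:adm}
\text{(i) $X_2$ is a function of $V$,}\qquad\text{(ii) } V\leftrightarrow(X_1,X_2,S)\leftrightarrow Y \text{ is a Markov chain.}
\end{equation}
The following proposition is known. The value of $C_0$ is from \cite{SBSV08}, that of $C_{\mathrm s}$ is from \cite{ZPS12}, and the argument for $C_{\mathrm f}$ is that of \cite{MW06}. We recall the converse because it shows where the two resources conflict.

\begin{proposition}\label{pr:one}
$C_0=C_{\mathrm s}=C_{\mathrm f}=C$.
\end{proposition}

\textbf{Proof:} By \cite{SBSV08}, $C_0=C$. For any sequences $O^n,A^n$ and any random variable $\Xi$, telescoping the quantities $H(O^i,A_{i+1}^n|\Xi)$ gives the identity \cite{CK78}
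\begin{equation}\label{eq:tel}
H(O^n|\Xi)-H(A^n|\Xi)=\sum_{i=1}^n\big[H(O_i|V_i)-H(A_i|V_i)\big],\qquad V_i=(\Xi,O^{i-1},A_{i+1}^n).
\end{equation}
Apply it with $\Xi=W_c$ to the sequences $Y^n$ and $S^n$, in either order. This gives
\[
I(W_c;Y^n)=I(W_c;Y^n)-I(W_c;S^n)\le\sum_{i=1}^n\big[I(V_i;Y_i)-I(V_i;S_i)\big]
\]
both for $V_i=(W_c,S^{i-1},Y_{i+1}^n)$ and for $V_i=(W_c,Y^{i-1},S_{i+1}^n)$. The first choice satisfies \eqref{eq:adm} when there is no feedback. The second satisfies it when Encoder 2 has no state information. In both cases $X_{2,i}$ is independent of $S_i$. Fano's inequality finishes the proof. \fin

\begin{remark}
With both resources, the first choice can violate (ii), since later outputs depend on $Y_i$ through the feedback. The second can violate (i), since $X_{2,i}$ depends on $S^{i-1}$. The next theorem shows that no other choice repairs the proof.
\end{remark}

\subsection{Example}

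\begin{theorem}\label{th:gain}
For every $\epsilon>0$ there is a finite rational channel with
\[
C_0=C_{\mathrm s}=C_{\mathrm f}\le\epsilon\qquad\text{and}\qquad \mc T(1/\epsilon)\subseteq\Rsf .
\]
\end{theorem}

\textbf{Proof:} Let $m$ be a perfect cube, $q=2^m$ and $\delta=m^{-1/3}$. The state $S=(A,B)$, with $A=(A_1,\dots,A_m)$, is uniform on $\mathbb Z_q^{m}\times\mathbb Z_q$. The inputs are $X_1=(X,K)\in\mathbb Z_q\times[m]$ and $X_2=(T_1,\dots,T_m)\in\mathbb Z_q^m$. At each use the channel draws $J$ uniformly from $[m]$ and forms
\begin{equation}\label{eq:ex}
\tilde Y=(J,U,L),\qquad U=X+A_J,\qquad L=B+T_K .
\end{equation}
It outputs $\tilde Y$ with probability $\delta$, and an erasure otherwise. Letting $m\to\infty$ in the following two claims proves the theorem.

\textit{Claim 1:} $\mc T(\delta^2m/2)\subseteq\Rsf$.

Take the channel uses in pairs, with times shown in brackets. To send $\mu\in\mathbb Z_q$, Encoder 1 sets $X[1]=\mu+B[2]$. Encoder 2 then sends $X_2[2]=A[1]$. If the first output was not erased, Encoder 1 learns $J[1]$ by feedback and sets $K[2]=J[1]$. If neither output is erased, the decoder computes
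\[
U[1]-L[2]=\big(\mu+B[2]+A_{J[1]}[1]\big)-\big(B[2]+A_{J[1]}[1]\big)=\mu .
\]
Each pair is thus one use of a $q$-ary erasure channel of capacity $\delta^2m$. Encoder 2 does not use the message.

\textit{Claim 2:} $C\le\delta(1+\log m)$.

Let $V$ satisfy \eqref{eq:adm}, and put $a=H(A|V,L)\le m\log q$. Since $B=L-T_K$ and $X_2$ is a function of $V$,
\[
H(S|V)\le H(L|V)+a+\log m .
\]
The vector $A$ is determined by $X$ and the $m$ sums $X+A_j$, and $J$ is independent of $(V,X_1,X_2,S)$. Hence
\[
H(\tilde Y|V)=\log m+H(L|V)+\frac1m\sum_{j=1}^mH(X+A_j|V,L)\ge\log m+H(L|V)+\frac{a-\log q}{m}.
\]
Also $H(\tilde Y)\le\log m+2\log q$ and $H(S)=(m+1)\log q$. Together these give
\[
I(V;\tilde Y)-I(V;S)\le\log m-(m-1)\log q+\Big(1-\frac1m\Big)a+\frac{\log q}m\le\log m+1 .
\]
Finally, $I(V;Y)-I(V;S)\le\delta\,[I(V;\tilde Y)-I(V;S)]$. \fin

\begin{remark}
Encoder 2 cannot compress $A$ to the one component that matters, because it does not know $J$. It offers all the components, and Encoder 1 selects one inside the channel. The part of the output that Encoder 1 uses has entropy $h(\delta)+\delta\log m$, which tends to zero while the gain tends to infinity. Interleaving shows that any fixed delay in the feedback or in the past states is harmless.
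\end{remark}

\begin{remark}
The proof of the alternative outer bound \cite[Theorem~3]{ZPS12} remains valid with feedback to Encoder 1. The feedback statement of \cite{ZPS12} is therefore correct for the additive Gaussian model studied there, for which that bound is tight.
\end{remark}

\section{Uncomputability of the Feedback Gain}\label{sec:unc}

\subsection{Main Result}

\begin{theorem}\label{th:main}
There is an algorithm that, given a Turing machine and a rational $\epsilon\in(0,1)$, outputs a finite rational channel and integers $s,p$ such that the following hold with $r=s\log p$.
\begin{enumerate}
\item In all cases, $r\le C\le r+\epsilon$.
\item If the machine does not halt on empty input, then $\mc T(r)\subseteq\Rsf\subseteq\mc T(r+\epsilon)$.
\item If it halts, then $\mc T(r+\epsilon+1/\epsilon)\subseteq\Rsf$.
\end{enumerate}
In particular, it is undecidable whether $\Csf-C\le\epsilon$ or $\Csf-C\ge1/\epsilon$, given that one of the two holds.
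\end{theorem}

\begin{corollary}\label{co:main}
For no constant $c$ does an algorithm compute $\Csf$ to within $c$ bits for all finite rational channels. Nor does any algorithm produce, for every such channel, a sequence of rational upper bounds converging to $\Csf$.
\end{corollary}

\textbf{Proof:} An approximation to within $c$ bits would decide halting once $1/\epsilon>2c+1$. Given convergent upper bounds, one of them falls below $r+\epsilon+1/\epsilon$ exactly when the machine does not halt. The non-halting machines would then be recursively enumerable. \fin

\begin{remark}
The characterizations in \cite{GP80,SBSV08,ZPS12} maximize entropy expressions over laws with a prescribed factorization and bounded auxiliary alphabets. A grid search evaluates any such formula. So none of them, even one over several channel uses, can give $\Csf$ for all channels if the number of uses and the alphabet sizes are computable from the channel.
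\end{remark}

We now state the undecidability result that we use. A \emph{test} consists of a ball $\mc B$ of radius at least one around the identity $e$ in a finitely generated free group, and a family $\mc D$ of subsets of $\mc B$. An \emph{action} is a homomorphism $w\mapsto\sigma_w$ from the free group to the permutations of a finite nonempty set. A point $x$ is \emph{good} if $\{w\in\mc B:\sigma_w(x)=x\}\in\mc D$.

\begin{theorem}[{\cite[Theorems 7.3 and 7.4]{BCLV24}, \cite[Theorem 2.31]{BCV25}}]\label{th:test}
There is an algorithm that maps a Turing machine to a test and a rational $\lambda>0$ with the following properties. If the machine halts on empty input, some action has only good points. Otherwise, in every action at least a fraction $\lambda$ of the points are not good.
\end{theorem}

In those papers a test is a distribution over challenges, each of which inspects which words of a finite set fix a random point. The rejection probability is either zero for some action or at least $\lambda$ for all actions; see also \cite[Proposition~2]{Xi26}. To obtain the form above, let $\mc B$ contain all the inspected words, and let $\mc D$ consist of the patterns that pass every challenge of positive probability.

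\subsection{Channel Model}\label{sec:chan}

The channel has many switched pairs $(U,L)$ like the one in \eqref{eq:ex}. To subtract an $L$ from an earlier $U$, the code must make the switch $K$ repeat the switch $J$. We wire the switches so that nearly all of them can be paired in this way only if there is an action with nearly all points good.

Fix a test and an integer $M\ge1$, and put $m=|\mc B|$.

\textit{Tiles.} A tile is a list $\tau=(\kappa,(\kappa_w)_{w\in\mc B})$ of colors from $[m]$ such that $\{w:\kappa_w=\kappa_e\}\in\mc D$.

\textit{Ports.} For $w\in\mc B$ and $g\in[m]$ there are the following ports. Each port $\pi$ has a word $w$, a type $\theta(\pi)\in\{0,\dots,m\}$ and a lag.
\begin{center}
\begin{tabular}{c|ccc}
port & $\mathsf a_w$ & $\mathsf b_{w,g}$ & $\mathsf c_w$\\ \hline
type & $0$ & $g$ & $1$\\
lag & $1$ & $1$ & $2$
\end{tabular}
\end{center}
Number the ports $1,\dots,P$, and give port $\pi$ the weight $\omega_\pi=(P+1)^P+(P+1)^{\pi-1}$. These weights have the following property. For a set $\mc P$ of ports and nonnegative integers $n_\pi$,
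\begin{equation}\label{eq:uniq}
\sum_\pi n_\pi\omega_\pi=\sum_{\pi\in\mc P}\omega_\pi\quad\Longrightarrow\quad n_\pi=\mathbf 1\{\pi\in\mc P\}\ \text{ for all }\pi .
\end{equation}
Indeed, the right-hand sum is less than $(P+1)^{P+1}$, so $\sum_\pi n_\pi\le P$. The conclusion follows by comparing digits in base $P+1$.

\textit{Switches.} Take a tile, signs $z=(z_0,\dots,z_m)\in\{\pm1\}^{m+1}$, and a sign $c_\pi$ for each port. We denote the sign at a named port by the name of the port. First apply the rule
\begin{equation}\label{eq:over}
\text{if $\kappa_w=\kappa_e$, then $\mathsf a_w$ is overwritten by $\mathsf a_e$.}
\end{equation}
Then form a list of sign pairs $(J_l,K_l)$, $l\in[k]$, as follows. For each port $\pi$, include $M\omega_\pi$ copies of the \emph{port pair} $(z_{\theta(\pi)},c_\pi)$. Next consider the \emph{checks}
\begin{align}
&(z_0\,\mathsf b_{v,1},\ \ \mathsf a_w\,\mathsf c_{vw}), && v,w,vw\in\mc B,\label{eq:rel}\\
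&(z_0\,z_\kappa,\ \ \mathsf a_w\,\mathsf b_{w,\kappa_w}), && w\in\mc B.\label{eq:col}
\end{align}
Number them $t=1,2,\dots$, and include $2^t$ copies of check $t$. The length $k$ of the list depends only on $\mc B$ and $M$.

\textit{Parameters.} Put
\begin{equation}\label{eq:par}
k'=4k+5,\qquad d=4Mk',\qquad s=kd-k',\qquad D=2kd .
\end{equation}
Choose a prime $p$ so large that
\begin{equation}\label{eq:p}
p\ge2^{D^2+1}D!\,(D\log p+2),\quad \log p\ge(m+1)D^2,\quad \log p\ge1+\frac1\epsilon,\quad 3\log(1+p^{-1/3})\le\epsilon .
\end{equation}
Let $G=\F^d$, $u=\log|G|=d\log p$ and $r=s\log p$. Note that $ku=r+k'\log p$.

\textit{The channel.} The state is $S=(A,B)$, uniform on $G^{[k]\times\{\pm1\}}\times G^k$. Encoder 1 inputs $(X,\rho,c)\in G^k\times\F^k\times\{\pm1\}^P$. Encoder 2 inputs either the symbol \emph{idle}, or a tile together with $T\in G^{[k]\times\{\pm1\}}$.

At an idle use, the output is the first $s$ of the $kd$ coordinates of $X$. Any other use is \emph{active}. There the channel draws $F\in\F$ and $Z\in\{\pm1\}^{m+1}$, uniformly and independently. It forms the pairs $(J_l,K_l)$ with $z=Z$ and outputs
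\begin{equation}\label{eq:chan}
Y=(F,Z,U,L),\qquad U_l=X_l+F\,A_{l,J_l},\qquad L_l=B_l+\rho_l\,T_{l,K_l},\qquad l\in[k].
\end{equation}
The idle and active output alphabets are disjoint.

Idle uses alone achieve $\mc T(r)$, with neither feedback nor state information. In an active use, the fading $F$ keeps Encoder 1 from canceling $A$ (compare \cite{RS14}). The state $B$ keeps Encoder 2 from sending the message itself.

\subsection{Coding Scheme}

\begin{proposition}\label{pr:ach}
If some action has only good points, then $\mc T(ku)\subseteq\Rsf$.
\end{proposition}

\textbf{Proof:} Let the action be on $[N]$. Join $x$ to $\sigma_wx$ whenever $w\in\mc B$ and $\sigma_wx\ne x$. Since $\mc B$ is symmetric, this graph has degree less than $m$. It therefore has a proper coloring $\chi:[N]\to[m]$.

Divide time into blocks of $N$ active uses, and write $[b,x]$ for use $x$ of block $b$. For $b\le0$, let the signs $Z[b,x]$ be $+1$ and let $F[b,x]$ and $A[b,x]$ be zero.

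\textit{Setting the switches.} At $[b,x]$, Encoder 2 uses the tile $\kappa=\chi(x)$, $\kappa_w=\chi(\sigma_wx)$. This is a tile because $x$ is good and $\kappa_w=\kappa_e$ exactly when $\sigma_wx=x$. For a port $\pi$ with word $w$ and lag $\Delta$, Encoder 1 uses the feedback to set
\[
c_\pi[b,x]=Z_{\theta(\pi)}[b-\Delta,\sigma_wx].
\]
Rule \eqref{eq:over} then changes nothing.

Every $l\in[k]$ now has a word $w_l$ and a lag $\Delta_l\in\{1,2\}$ such that
\begin{equation}\label{eq:match}
K_l[b+\Delta_l,x]=J_l[b,\sigma_{w_l}x]\qquad\text{for all $b\ge1$ and $x\in[N]$.}
\end{equation}
For a port pair, this is the definition of $c_\pi$. For the checks, take $w_l=w$ and $\Delta_l=1$. For \eqref{eq:rel}, both sides of \eqref{eq:match} equal $Z_0[b,\sigma_wx]\,Z_1[b-1,\sigma_v\sigma_wx]$. For \eqref{eq:col}, both sides equal $Z_0[b,\sigma_wx]\,Z_{\chi(\sigma_wx)}[b,\sigma_wx]$.

\textit{Encoding.} For each $l$, pair the time $i=[b,\sigma_{w_l}x]$ with the later time $j=[b+\Delta_l,x]$. This is a bijection between the two blocks. To send $\mu_l[i]\in G$, the encoders set
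\[
X_l[i]=\mu_l[i]+B_l[j],\qquad \rho_l[j]=F[i],\qquad T_{l,\pm1}[j]=A_{l,\pm1}[i].
\]
These assignments use, in order, the noncausal state, the feedback, and the past states.

\textit{Decoding.} By \eqref{eq:match}, $U_l[i]-L_l[j]=\mu_l[i]$. Every block except the last two delivers $Nku$ bits without error, and Encoder 2 does not use the message. Letting the number of blocks grow completes the proof. \fin

\subsection{Converse}

A \emph{configuration} consists of a finite nonempty set $\mc I$, a tile for each $i\in\mc I$, and functions
\[
c_{i,\pi}:\{\pm1\}^{\mc V}\to\{\pm1\},\qquad \mc V=\mc I\times\{0,\dots,m\}.
\]
We require $c_{i,\mathsf a_w}=c_{i,\mathsf a_e}$ whenever the tile of $i$ has $\kappa_w=\kappa_e$. For $z\in\{\pm1\}^{\mc V}$, the tile of $i$, the signs $z_{i,0},\dots,z_{i,m}$ and the signs $c_{i,\pi}(z)$ determine pairs $(J_{i,l}(z),K_{i,l}(z))$. For $\xi\in\{\pm1\}^{\mc V}$ and uniform $Z$, define
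\[
\dJ(\xi)=\sum_{i,l}\Pr\big[J_{i,l}(Z)\ne J_{i,l}(Z\xi)\big],\qquad
\dK(\xi)=\sum_{i,l}\Pr\big[K_{i,l}(Z)\ne K_{i,l}(Z\xi)\big],
\]
where $Z\xi$ is the coordinatewise product.

The first lemma says that a configuration in which $\dK$ is never much smaller than $\dJ$ contains a nearly perfect action.

\begin{lemma}\label{le:rig}
There is a constant $c_{\mc B}$, computable from $\mc B$ and independent of $M$, with the following property. Suppose that a configuration satisfies $\dJ(\xi)-\dK(\xi)\le|\mc I|/M$ for all $\xi$. Then some action on $\mc I$ has at most $c_{\mc B}|\mc I|/M$ points that are not good.
\end{lemma}

\textbf{Proof:} See Appendix~\ref{ap:rig}.

The second lemma says that an input chosen with little knowledge of the fading cannot cancel faded interference. It is a variant of known entropy forms \cite{DW11,GR17} of Dvir's Kakeya theorem \cite{Dv09}. We need to allow the slope to depend on the line.

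\begin{lemma}\label{le:kak}
Let $p$ be a prime with $p\ge2^{D^2+1}D!\,(D\log p+2)$. For any jointly distributed $X,A\in\F^D$ and $F\in\F$,
\[
H(X+FA\,|\,F)\ge H(A)-5\log p-D^2\big[\log p-H(F|X,A)\big].
\]
\end{lemma}

\textbf{Proof:} See Appendix~\ref{ap:kak}.

Now fix a code for the channel of Section~\ref{sec:chan}. Generate $(F_i,Z_i)$ at all times, leaving them unused at idle times, and let $\Omega=(W,S^n,F^n)$. Encoder 2 has no feedback, so $\Omega$ determines the set $\mc I$ of active times and the tiles. Given $\Omega$, the port signs, after rule \eqref{eq:over}, are functions of $(Z_i)_{i\in\mc I}$. Each value of $\Omega$ with $\mc I\ne\emptyset$ thus gives a configuration. Call the code \emph{contracting} if every one of these configurations has a $\xi$ with $\dJ(\xi)-\dK(\xi)\ge|\mc I|/M$.

\begin{lemma}\label{le:conv}
Every contracting code of length $n$ satisfies $I(W;Y^n)\le n\big[r+3\log(1+p^{-1/3})\big]$.
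\end{lemma}

\textbf{Proof:} See Appendix~\ref{ap:conv}.

\textbf{Proof of Theorem~\ref{th:main}:} Obtain a test and $\lambda$ from Theorem~\ref{th:test}. Choose $M>c_{\mc B}/\lambda$ and construct the channel of Section~\ref{sec:chan}. All these steps are effective. Idle uses give $C\ge r$ and $\mc T(r)\subseteq\Rsf$.

Without feedback, the port signs do not depend on $Z$, so $\dK\equiv0$. The port pairs give $\dJ(-\mathbf 1)\ge|\mc I|$. Every code without feedback is therefore contracting. Lemma~\ref{le:conv}, Fano's inequality and \eqref{eq:p} give $C=C_{\mathrm s}\le r+\epsilon$. This proves part 1.

If the machine does not halt, every code is contracting, with or without feedback. Otherwise Lemma~\ref{le:rig} would give an action in which less than a fraction $\lambda$ of the points are not good. Lemma~\ref{le:conv} now gives part 2.

If the machine halts, Proposition~\ref{pr:ach} applies. Since $ku=r+k'\log p\ge r+1+1/\epsilon$, part 3 follows. \fin

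\section{Conclusions}\label{sec:conc}

In the cooperative MAC with one noncausally informed encoder, feedback to that encoder and past states at the other are each useless for a common message. The two converses use the same identity in opposite directions of time, and they cannot be combined. With both resources the capacity can be arbitrarily larger, and over finite channels of unrestricted size no algorithm approximates it to within a constant. Uncomputability thus arises in a memoryless channel with one receiver and one message that every transmitter knows.

Our converse uses the fact that Encoder 2 has no feedback. It does not settle the model in which that encoder sees both the past states and the past outputs.

\appendix

\subsection{Proof of Lemma~\ref{le:rig}}\label{ap:rig}

Let $N=|\mc I|$. The constants in $O(\cdot)$ depend only on $\mc B$, and every step below provides a computable value for them.

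For $f:\{\pm1\}^{\mc V}\to\{\pm1\}$ with Fourier coefficients $\hat f(\mc Q)$, $\mc Q\subseteq\mc V$, put
\[
\Lambda_f(\xi)=\E\big[f(Z)f(Z\xi)\big]=\sum_{\mc Q}\hat f(\mc Q)^2\prod_{y\in\mc Q}\xi_y ,
\]
and recall that $\sum_{\mc Q}\hat f(\mc Q)^2=1$. Let $\dist(f,f')=\min_{\pm}\Pr[f(Z)\ne\pm f'(Z)]$. This distance satisfies the triangle inequality and is subadditive under products. Moreover,
\begin{equation}\label{eq:lip}
|\Lambda_f(\xi)-\Lambda_{f'}(\xi)|\le4\dist(f,f').
\end{equation}
We use the theorem of Friedgut, Kalai and Naor \cite{FKN02}, in the form given in \cite[Sec.~2.5]{OD14}. It states that for every $f$ there is a $y\in\mc V$ with $\dist(f,z_y)\le c_0\sum_{|\mc Q|\ne1}\hat f(\mc Q)^2$, where $c_0$ is an absolute constant.

We have $2(\dK-\dJ)=\sum_{i,l}(\Lambda_{J_{i,l}}-\Lambda_{K_{i,l}})=M\Psi_1+\Psi_2$. Here the port pairs contribute $M\Psi_1$, with
\[
\Psi_1(\xi)=\sum_{i,\pi}\omega_\pi\big[\xi_{i,\theta(\pi)}-\Lambda_{c_{i,\pi}}(\xi)\big],
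\]
and the checks contribute $\Psi_2$, with $|\Psi_2|=O(N)$. The hypothesis reads
\begin{equation}\label{eq:hyp}
M\Psi_1(\xi)+\Psi_2(\xi)\ge-2N/M\qquad\text{for all }\xi .
\end{equation}

\textit{Step 1: each port nearly copies one variable.} By \eqref{eq:hyp}, $\Psi_1\ge-O(N/M)$ everywhere. Let
\[
\Upsilon=\sum_{i,\pi}\omega_\pi\sum_{|\mc Q|\text{ even}}\hat c_{i,\pi}(\mc Q)^2 .
\]
Then
\begin{equation}\label{eq:even}
\Psi_1(-\mathbf 1)=-2\Upsilon,\qquad|\Psi_1(\xi)+\Psi_1(-\xi)|\le2\Upsilon .
\end{equation}
The first relation gives $\Upsilon=O(N/M)$. The second then turns the lower bound on $\Psi_1$ into the two-sided bound $|\Psi_1|=O(N/M)$.

Average $\Psi_1$ over independent signs $\xi_y$ of mean $1/2$. This gives
\[
O(N/M)\ge\sum_{i,\pi}\omega_\pi\sum_{\mc Q}\Big(\frac12-2^{-|\mc Q|}\Big)\hat c_{i,\pi}(\mc Q)^2\ge\frac14\sum_{i,\pi}\sum_{|\mc Q|\ge2}\hat c_{i,\pi}(\mc Q)^2-\frac\Upsilon2 .
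\]
The total weight on $\mc Q=\emptyset$ is at most $\Upsilon$. By the Friedgut-Kalai-Naor theorem, there are $y(i,\pi)\in\mc V$ with
\[
\sum_{i,\pi}\dist\big(c_{i,\pi},z_{y(i,\pi)}\big)=O(N/M).
\]

\textit{Step 2: the copies form permutations.} Replace each $c_{i,\pi}$ in $\Psi_1$ by $z_{y(i,\pi)}$. By \eqref{eq:lip}, the result is still $O(N/M)$ in absolute value. It is a linear form in $\xi$ with integer coefficients, and its maximum is the sum of their absolute values. So all but $O(N/M)$ of the coefficients vanish.

The coefficient of $\xi_{j,\theta}$ is
\[
\sum_{\pi:\,\theta(\pi)=\theta}\omega_\pi-\sum_\pi\omega_\pi\,\big|\{i:y(i,\pi)=(j,\theta)\}\big| .
\]
If it vanishes, \eqref{eq:uniq} shows that each port $\pi$ of type $\theta$ has exactly one $i$ with $y(i,\pi)=(j,\theta)$. For each port this defines an injection $j\mapsto i$ on all but $O(N/M)$ points of $\mc I$. Extend its inverse to a permutation $\varphi_\pi$ of $\mc I$. Then
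\begin{equation}\label{eq:perm}
\sum_{i,\pi}\dist\big(c_{i,\pi},z_{\varphi_\pi(i),\theta(\pi)}\big)=O(N/M).
\end{equation}
Write $\alpha_w$, $\beta_w$ and $\gamma_w$ for the permutations of the ports $\mathsf a_w$, $\mathsf b_{w,1}$ and $\mathsf c_w$.

\textit{Step 3: the checks hold.} Replace each $c_{i,\pi}$ in $\Psi_2$ by $z_{\varphi_\pi(i),\theta(\pi)}$. By \eqref{eq:lip} and \eqref{eq:perm}, this changes $\Psi_2$ by $O(N/M)$, and the result is
\[
\bar\Psi_2(\xi)=\sum_t2^t\sum_i\big[\xi_{i,0}\,\xi_{y_t(i)}-\xi_{\alpha_{w_t}(i),0}\,\xi_{y'_t(i)}\big].
\]
Here $w_t$ is the word $w$ of check $t$, and $y_t(i),y'_t(i)\in\mc V$ have nonzero type. Write $\kappa(i)$ and $\kappa_w(i)$ for the entries of the tile of $i$. For a check \eqref{eq:rel},
\[
y_t(i)=(\beta_v(i),1),\qquad y'_t(i)=(\gamma_{vw}(i),1).
\]
For a check \eqref{eq:col}, $y_t(i)=(i,\kappa(i))$, and $y'_t(i)$ has type $\kappa_w(i)$.

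By \eqref{eq:hyp}, $M\Psi_1+\bar\Psi_2\ge-O(N/M)$. The function $\bar\Psi_2$ is even and vanishes at $-\mathbf 1$. Taking $\xi=-\mathbf 1$ and using \eqref{eq:even} gives the sharper estimate $M\Upsilon=O(N/M)$. Adding the inequalities at $\xi$ and $-\xi$, and using \eqref{eq:even} again, we get
\begin{equation}\label{eq:quad}
\bar\Psi_2(\xi)\ge-O(N/M)\qquad\text{for all }\xi .
\end{equation}

Now write $\bar\Psi_2(\xi)=\sum_j\xi_{j,0}\,\psi_j(\xi)$, where
\[
\psi_j(\xi)=\sum_t2^t\Big[\xi_{y_t(j)}-\xi_{y'_t(\alpha_{w_t}^{-1}(j))}\Big]
\]
involves only variables of nonzero type. Choose those variables uniformly, and give $\xi_{j,0}$ the sign opposite to that of $\psi_j(\xi)$. Then \eqref{eq:quad} yields $\sum_j\E|\psi_j|=O(N/M)$.

A nonzero linear form with integer coefficients has $\E|\psi_j|\ge\max_y|\E[\psi_j\xi_y]|\ge1$. Hence $\psi_j\equiv0$ for all but $O(N/M)$ values of $j$. For such $j$, uniqueness of binary expansions gives $y_t(j)=y'_t(\alpha_{w_t}^{-1}(j))$ for every $t$. Let $\approx$ denote equality outside $O(N/M)$ points. We have shown that
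\begin{equation}\label{eq:rels}
\beta_v\alpha_w\approx\gamma_{vw}\quad(v,w,vw\in\mc B),\qquad\qquad\kappa(\alpha_w(\cdot))\approx\kappa_w(\cdot)\quad(w\in\mc B).
\end{equation}

\textit{Step 4: the action.} By \eqref{eq:rels}, $\beta_v\alpha_e\approx\gamma_v\approx\beta_e\alpha_v$ and $\beta_v\alpha_w\approx\beta_e\alpha_{vw}$. Hence $\alpha_v\alpha_e^{-1}\alpha_w\approx\alpha_{vw}$. The permutations $\bar\sigma_w=\alpha_e^{-1}\alpha_w$ therefore satisfy $\bar\sigma_e=\mathrm{id}$ and $\bar\sigma_v\bar\sigma_w\approx\bar\sigma_{vw}$.

Let $\sigma$ be the action that agrees with $\bar\sigma$ on the free generators. Taking $v=w^{-1}$ shows that $\sigma\approx\bar\sigma$ on their inverses. Induction on word length then gives $\sigma_w\approx\bar\sigma_w$ for all $w\in\mc B$. So all but $O(N/M)$ points $i$ satisfy, for every $w\in\mc B$,
\[
\sigma_w(i)=\alpha_e^{-1}\alpha_w(i),\qquad\kappa_w(i)=\kappa(\alpha_w(i)),\qquad\dist\big(c_{i,\mathsf a_w},z_{\alpha_w(i),0}\big)<\tfrac14 .
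\]
The last condition comes from \eqref{eq:perm} and Markov's inequality.

Take such a point. If $\sigma_w(i)=i$, then $\alpha_w(i)=\alpha_e(i)$, so $\kappa_w(i)=\kappa_e(i)$. Conversely, if $\kappa_w(i)=\kappa_e(i)$, then $c_{i,\mathsf a_w}=c_{i,\mathsf a_e}$. Distinct variables are at distance $1/2$, so $\alpha_w(i)=\alpha_e(i)$ and $\sigma_w(i)=i$. The set of words fixing $i$ is thus $\{w:\kappa_w(i)=\kappa_e(i)\}$. It belongs to $\mc D$ by the definition of a tile, so $i$ is good. \fin

\subsection{Proof of Lemma~\ref{le:kak}}\label{ap:kak}

Let $\zeta=\lceil p^{1-1/D}\rceil\le p$. For $E\subseteq\F^D$, let $\Dir(E)$ be the set of $a\in\F^D$ for which some $x$ satisfies $x+fa\in E$ for at least $\zeta$ values $f\in\F$. We first prove that
\begin{equation}\label{eq:dir}
|\Dir(E)|\le p^3|E| .
\end{equation}

Suppose that $\Dir(E)$ has density $\beta>0$. A union bound over random translates shows that $\F^D$ is covered by $t\le\beta^{-1}(D\log p+2)$ sets $\Dir(E)+a_j$. Put $E'=\bigcup_j(E+\F a_j)$. Then $|E'|\le tp|E|$ and $\Dir(E')=\F^D$.

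We apply Dvir's argument \cite{Dv09} to $E'$. If $|E'|<\binom{\zeta-1+D}{D}$, some nonzero polynomial $g$ of degree less than $\zeta$ vanishes on $E'$. For each $a$ there is an $x$ such that the polynomial $f\mapsto g(x+fa)$ has at least $\zeta$ roots, and so is zero. The top homogeneous part of $g$ then vanishes at every $a$. This is impossible, since its degree is less than $p$. Hence $|E'|\ge\zeta^D/D!\ge p^{D-1}/D!$. It follows that
\[
|\Dir(E)|=\beta p^D\le p^2\,D!\,(D\log p+2)\,|E|,
\]
which gives \eqref{eq:dir}.

Now let $\mu$ be the law of $X+FA$, and let $j_0=\lceil D\log p\rceil$. Put $E_j=\{y:\mu(y)\ge2^{-j}\}$ for $0\le j<j_0$, and $E_{j_0}=\F^D$. Then $|E_j|\le2^j$ for all $j$. Let $\Theta$ be the least $j$ such that $X+fA\in E_j$ for at least $\zeta$ values of $f$. It is a function of $(X,A)$, and $A\in\Dir(E_\Theta)$. By \eqref{eq:dir},
\begin{equation}\label{eq:k1}
H(A)\le\log(j_0+1)+\E\Theta+3\log p .
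\end{equation}

Let $\mc E$ be the event that $\Theta\ge1$ and $X+FA\in E_{\Theta-1}$. Outside $\mc E$ we have $-\log\mu(X+FA)\ge\Theta-1$, and we always have $\Theta-1\le D\log p$. Therefore
\begin{equation}\label{eq:k2}
H(X+FA)\ge\E\Theta-1-\Pr(\mc E)\,D\log p .
\end{equation}
Given $(X,A)$, the event $\mc E$ confines $F$ to at most $\zeta-1<p^{1-1/D}$ values. So
\begin{equation}\label{eq:k3}
H(F|X,A)\le1+\log p-\Pr(\mc E)\,\frac{\log p}{D}.
\end{equation}
Combine \eqref{eq:k1}--\eqref{eq:k3} with $H(X+FA|F)\ge H(X+FA)-\log p$. The result is
\[
H(X+FA|F)\ge H(A)-4\log p-\big[\log(j_0+1)+1+D^2\big]-D^2\big[\log p-H(F|X,A)\big].
\]
The first bracket is at most $\log p$, by the assumption on $p$. \fin

\subsection{Proof of Lemma~\ref{le:conv}}\label{ap:conv}

Subscripts $i$ now denote time. Let $\nu=\E|\mc I|$ and $\eta=nh(\nu/n)$, so that $H(\mc I)\le\eta$. At an active time, let $\Gamma_i$ collect the switch signs $J_{i,l},K_{i,l}$ and the scalars $\rho_{i,l}$ for $l\in[k]$. It takes at most $(4p)^k\le p^{2k}$ values. The symbols $F,Z,U,L,\Gamma$ without a subscript or superscript denote the collections over $i\in\mc I$. Define
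\[
\Phi=H(U\,|\,L,F,Z,W,\mc I).
\]
We show that $\Phi$ is lost from the rate, and then that $\Phi$ is large for a contracting code.

\textit{1) The rate.} The set $\mc I$ is a function of $(W,S^n)$. Given $\mc I$, the pair $(F,Z)$ is therefore independent of $(W,S^n)$. The idle outputs have entropy at most $(n-\nu)r$ given $\mc I$. Hence
\begin{align}
I(W;Y^n)&\le\eta+(n-\nu)r+I(W;L|F,Z,\mc I)+I(W;U|L,F,Z,\mc I)\nonumber\\
&\le\eta+(n-\nu)r+\big[ku\nu-H(L|W,F,Z,\mc I)\big]+\big[ku\nu-\Phi\big].\label{eq:r1}
\end{align}

The input $T_i$ is a function of $(W,S^{i-1})$. So $S^n$ can be recovered, one time step after another, from $W$, $\mc I$, $L$, $\Gamma$, $A^n$ and the $B_i$ with $i\notin\mc I$. It follows that
\[
3kun-\eta\le H(S^n|W,F,Z,\mc I)\le H(L|W,F,Z,\mc I)+2k\nu\log p+(3kun-ku\nu).
\]
Substituting in \eqref{eq:r1} gives
\begin{equation}\label{eq:r2}
I(W;Y^n)\le(n-\nu)r+ku\nu-\Phi+2\eta+2k\nu\log p .
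\end{equation}

\textit{2) Two executions.} For each value of $\Omega$, choose $\xi\in\{\pm1\}^{\mc V}$ with $\dJ(\xi)-\dK(\xi)\ge|\mc I|/M$. When $\mc I$ is empty, let $\xi$ be empty and $\dJ=\dK=0$. Thus $\xi$ is a function of $\Omega$, and $H(\xi|\mc I)\le(m+1)\nu$.

Run the code a second time with the same $\Omega$, replacing $Z$ by $Z'=Z\xi$. Primes denote the variables of this second run. Given $\Omega$, the signs $Z'$ are uniform, so the two runs have the same law. They share $\mc I$, the tiles and all the $T_i$. Put
\[
\Xi=(W,\mc I,B^n,Z^n,\xi),\qquad O_i=(F_i,\Gamma_i,\Gamma_i',U_i,U_i')\quad\text{for } i\in\mc I,
\]
and let $O_i$ be constant for $i\notin\mc I$. We bound $H(O^n|\Xi)$ from both sides.

\textit{3) Upper bound.} Given $(\Gamma,\Gamma',\Xi)$, the pair $(L,L')$ is determined by the entries of the $T_i$ selected in at least one run. The expected number of these entries is $k\nu+\E\dK(\xi)$. Next, $H(U|L,F,\Xi)\le\Phi$. Since $\Xi$ determines $Z'$ and the runs have the same law, also $H(U'|L',F,\Xi)\le\Phi$. The variables $(F,\Gamma,\Gamma')$ have entropy at most $(4k+1)\nu\log p$ given $\mc I$. Therefore
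\begin{equation}\label{eq:up}
H(O^n|\Xi)\le u\big[k\nu+\E\dK(\xi)\big]+2\Phi+(4k+1)\nu\log p .
\end{equation}

\textit{4) Lower bound.} We use \eqref{eq:tel}, with $V_i=(\Xi,O^{i-1},A_{i+1}^n)$. Since $A^n$ is independent of $(W,B^n,Z^n)$,
\begin{equation}\label{eq:A}
H(A^n|\Xi)\ge2kun-H(\mc I,\xi)\ge2kun-\eta-(m+1)\nu .
\end{equation}

Fix $i$ and a value of $V_i$, which determines whether $i$ is active. In this paragraph all entropies and expectations are conditioned on that value. If $i$ is idle, then $H(O_i)-H(A_i)\ge-2ku$. Suppose that $i$ is active. Let $N_i$ be the number of $l$ with $J_{i,l}\ne J'_{i,l}$, and let
\[
\tilde A_i=\big((A_{i,l,J_{i,l}})_{l\in[k]},\ (A_{i,l,J'_{i,l}})_{l\in[k]}\big)\in\F^D .
\]
Then $(U_i,U_i')=(X_i,X_i')+F_i\tilde A_i$, where $X_i\in G^k$ is the first component of the input of Encoder 1. Exactly $k-N_i$ entries of $A_i$ do not appear in $\tilde A_i$. Applying Lemma~\ref{le:kak} for each value of $(\Gamma_i,\Gamma_i')$, we obtain
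\begin{align}
H(O_i)-H(A_i)&\ge H(U_i,U_i'|F_i,\Gamma_i,\Gamma_i')-H(A_i|\Gamma_i,\Gamma_i')\nonumber\\
&\ge-u\,\E[k-N_i]-5\log p-D^2\delta_i,\label{eq:let}
\end{align}
where $\delta_i=\log p-H(F_i|X_i,X_i',\tilde A_i,\Gamma_i,\Gamma_i')$.

It remains to average the $\delta_i$. They need not vanish, because $\xi$ depends on the fading. However, feedback is strictly causal, so $V_i$, $X_i$, $X_i'$, $\tilde A_i$, $\Gamma_i$ and $\Gamma_i'$ are all functions of $(W,S^n,Z^n,\xi,F^{i-1})$. Hence
\[
\sum_{i=1}^n\E\big[\delta_i\mathbf 1\{i\in\mc I\}\big]\le\sum_{i=1}^n\big[\log p-H(F_i|F^{i-1},W,S^n,Z^n,\xi)\big]=I(F^n;\xi|W,S^n,Z^n)\le(m+1)\nu .
\]
Also $\E\sum_{i\in\mc I}N_i=\E\dJ(\xi)$. Insert these facts, \eqref{eq:A} and \eqref{eq:let} in \eqref{eq:tel}, and use $(m+1)D^2\le\log p$. This gives
\begin{equation}\label{eq:low}
H(O^n|\Xi)\ge u\big[k\nu+\E\dJ(\xi)\big]-\eta-7\nu\log p .
\end{equation}

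\textit{5) Conclusion.} By the choice of $\xi$, $\E[\dJ(\xi)-\dK(\xi)]\ge\nu/M$. Comparing \eqref{eq:up} with \eqref{eq:low} yields
\[
\Phi\ge\frac{u\nu}{2M}-\frac\eta2-(2k+4)\nu\log p .
\]
By \eqref{eq:par}, $ku-r=k'\log p$ and $u/(2M)=2k'\log p$, where $k'=4k+5$. So \eqref{eq:r2} becomes
\[
I(W;Y^n)\le nr+\nu\,(k'-2k'+4k+4)\log p+3\eta=n\Big[r+3h\Big(\frac\nu n\Big)-\frac\nu n\log p\Big].
\]
Finally, $\max_{0\le x\le1}[3h(x)-x\log p]=3\log(1+p^{-1/3})$. \fin

\end{document}
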